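# Doubly Optimal Policy Evaluation for Every Moment and at High Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

A Monte Carlo evaluation of a policy consists of a behavior policy and an estimator. Liu, Chen and Zhang (2025) found the behavior policy and baseline that jointly minimize variance. We solve the joint problem for moments of every order, over all history-dependent behavior policies and all unbiased estimators, by a backward recursion in one scalar variable. Order two recovers their theorem. Order zero gives a lower confidence bound whose expected shortfall is optimal among all adaptive procedures that are valid without a model of the environment. This optimality holds up to a factor that tends to one with the confidence level, uniformly in the MDP, the horizon and the number of episodes. The variance-optimal behavior policy can require exponentially more episodes. We also prove a finite-sample guarantee when the design is learned from data.

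## 1 Introduction

Before a reinforcement learning policy is deployed, its value is usually estimated from online episodes. These are costly, so both the policy that collects them and the estimator that processes them should be chosen with care. Liu et al. (2025) optimize the two together. Their main theorem identifies the Markov behavior policy and baseline that minimize the variance of per-decision importance sampling. We call this pair DOpt and write $\sigma^2$ for its variance.

Variance is only one measure of error. DOpt seldom plays actions whose returns have low variance, so those actions receive large importance weights and the higher moments can be very large. Moreover, a deployment decision needs a confidence bound, and no valid bound can take credit for rewards that the behavior policy never checks. We therefore ask which behavior policy and estimator are best for other moments, and which are best for confidence bounds. Our contributions are as follows.

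1. We find the **optimal behavior policy and estimator for every order** $\beta\ne1$ (Theorem 1). The case $\beta=2$ contains the main theorem of Liu et al. (2025).
2. We determine the **best lower confidence bound** that $n$ adaptively collected episodes can give at level $1-\delta$. Its expected shortfall is $(1+o(1))\,\omega(\log(1/\delta)/n)$ as $\delta\to0$. The function $\omega$ comes from the recursion of order zero, and the $o(1)$ is bounded in terms of $\delta$ alone (Theorem 2).
3. We compare with DOpt. If $J$ is the value of the policy, then $\omega(k)\le\sigma\sqrt{2k}+2Jk$, and the first term is sharp as $k\to0$ (Theorem 3). Away from this limit, the DOpt behavior policy can need exponentially more episodes in the horizon. For every $\beta>1$ other than $2$, DOpt can lose an unbounded factor in $L^\beta$ error (Theorem 4).
4. We show that the design can be **learned**. The model only needs to be accurate on trajectories of the target policy, and the bound stays valid if the model is wrong (Theorem 5).

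## 2 Related Work

Behavior policy design has focused on second moments. Hanna et al. (2017) search for a low-variance policy by gradient descent, and Mukherjee et al. (2022) treat tree-structured MDPs. Liu and Zhang (2024) find the optimal policy without a baseline, and Liu et al. (2025) optimize the baseline as well. Li et al. (2023) minimize efficiency bounds for treatment comparisons. Recent extensions address robustness (Chen et al., 2026) and A/B testing (Gupta and Maji, 2026). *Here variance is one member of a family of objectives that we solve exactly.*

For a fixed behavior policy, Jiang and Li (2016) and Kallus and Uehara (2020) show that the doubly robust estimator is efficient when the environment may depend on the whole history. They also show that assuming the Markov property can lower the bound. *We work in the first setting: we tune for a given MDP but require correctness without the Markov assumption.*

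High-confidence off-policy evaluation goes back to Thomas et al. (2015). Karampatziakis et al. (2021) and Waudby-Smith et al. (2024) obtain bounds for contextual bandits by betting on importance-weighted and doubly robust estimates. The closest work is Wang (2026). For logs from a given history-dependent policy, it identifies the best exponent for certifying an improvement as a Kullback–Leibler (KL) projection, attained by a bet with side bets on the actions. *We also optimize the behavior policy, and our converse covers all adaptive ways of choosing it.* Max–min KL formulas for adaptive experiments are classical (Chernoff, 1959; Garivier and Kaufmann, 2016; see also Degenne and Serré, 2026). In our setting they range over exponentially many histories. *We solve the resulting game with one scalar of memory and give nonasymptotic guarantees.*

Several tools are borrowed. Multiplying nonnegative estimates to get a confidence bound is Kaplan's (1987) method. The duality between KL projections and shifted logarithmic means appears in Honda and Takemura (2010) and Van Parys et al. (2021), and in general form in Larsson et al. (2025). Adding accumulated reward or an adversary's budget to the state is standard in risk-sensitive control (Bäuerle and Rieder, 2014; Chow et al., 2015).

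## 3 Background

Consider an MDP $p$ with finite state space $\mathcal S$, finite action space $\mathcal A$ and horizon $T$. Taking action $a$ in state $s$ at time $t$ produces an outcome $o=(r_o,s_o)$, a reward and a next state, from a finitely supported law $p_t(\cdot\mid s,a)$. Rewards are nonnegative. We regard the draw of $S_0$ as step $-1$, taken from a dummy state with one action and zero reward.

The target policy $\pi$ is Markov, with value functions $v_t,q_t$ and value $J=v_{-1}$. Sums weighted by $\pi$ run over actions of positive probability. We write $\pi_a=\pi_t(a\mid s)$ when $(t,s)$ is clear.

A behavior policy $\mu$ may depend on the history. Let $\rho_t=\pi_t(A_t\mid S_t)/\mu_t(A_t)$ and $\rho_{t:j}=\rho_t\cdots\rho_j$, with empty products equal to one. The estimator with baseline $b$ is given by $G^b_T=0$ and
$$G^b_t=\rho_t\big(R_{t+1}+G^b_{t+1}-b_t(A_t)\big)+\sum_a\pi_t(a\mid S_t)\,b_t(a).\tag{1}$$
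Put $\nu_t(s,a)=\mathbb V(R_{t+1}+v_{t+1}(S_{t+1})\mid s,a)$, $\sigma_T=0$, and
$$u_t(s,a)=\nu_t(s,a)+\mathbb E[\sigma_{t+1}(S_{t+1})^2\mid s,a],\qquad \sigma_t(s)=\sum_a\pi_a\sqrt{u_t(s,a)}.$$
Theorem 3 of Liu et al. (2025) says that $\mu^*\propto\pi\sqrt u$ and $b^*=q$ minimize the variance of (1) from every $(t,s)$, among Markov pairs satisfying their coverage condition. The minimum is $\sigma_t(s)^2$, and we write $\sigma=\sigma_{-1}$. Their rewards are deterministic; a random terminal reward can be represented there by one more transition.

An **environment** $e$ is like an MDP with nonnegative rewards, except that the finitely supported law of each outcome may depend on the whole episode so far. A process with hidden variables defines an environment by conditioning on the observed history. We write $v^e$ and $J(e)$ for the values of $\pi$ in $e$, and $P_e^\mu$ for the trajectory law. We write $e\ll p$ if $e$ only produces outcomes that are possible under $p$. Expectations without an environment subscript refer to $p$.

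The **power mean** of order $\beta$ is $M_\beta(X)=(\mathbb E|X|^\beta)^{1/\beta}$, with $M_0(X)=\exp\mathbb E\log|X|$. For $\beta\le0$ it is zero if $X$ can vanish. Power means increase with $\beta$ and satisfy the tower rule $M_\beta(X)=M_\beta(M_\beta(X\mid Y))$. For $\beta>1$, $M_\beta$ is a norm. For $\beta<1$, it is monotone, concave and superadditive on nonnegative variables.

## 4 Error Reduction in Reinforcement Learning

Fix a start $(t,s)$, an order $\beta\neq1$ and a shift $c$. We optimize $M_\beta(G+c)$ over all behavior policies $\mu$ and all functions $G$ of the trajectory.

- For $\beta>1$ and $c\in\mathbb R$, we **minimize** over pairs that are *unbiased*: $\mathbb E_e^\mu G=v^e$ for every $e\ll p$. With $c=-v_t(s)$, the objective is the $L^\beta$ error.
- For $\beta<1$ and $c\ge0$, we **maximize** over pairs that are *conservative*: $G\ge-c$ on all trajectories, and $\mathbb E_e^\mu G\le v^e$ for every environment $e$. Dispersion lowers these means, so larger is better.

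The unbiased pairs include all those of Liu et al. (2025). Their coverage condition only omits actions with $b=q$ and $u=0$, and such an action has the same value in every $e\ll p$.

Our solution is a **cushion rule**. It carries a number $C_j$, starting from $C_t=c$. At time $j$ it chooses a *split* $(c_a)$ with $\sum_a\pi_ac_a=C_j$ and a distribution $(\mu_a)$ on the actions with $\pi_a>0$. It draws $A_j\sim\mu$ and sets $C_{j+1}=c_{A_j}+R_{j+1}$. Its output is
$$G=\rho_{t:T-1}\,C_T-c.$$
An action is *skipped* if $\pi_a>0=\mu_a$.

**Lemma 1 (Cushion rules).** *The output $G$ equals (1) with baseline $b(a)=-c_a+\kappa\mu_a/\pi_a$, for any history-dependent $\kappa$. In every environment,*
$$\mathbb E_e^\mu G=v^e-\mathbb E_e^\pi B.$$
*Here $B=c_{A_j}+R_{j+1}+\dots+R_T$ if $A_j$ is the first skipped action on the trajectory, and $B=0$ if there is none. In particular, a rule with nonnegative splits is conservative.*

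Appendix A.1 gives the proof. Now define, backwards from $U_T(s,c)=|c|$,
$$U_t(s,a,c)=M_\beta\big(U_{t+1}(S_{t+1},\,c+R_{t+1})\mid s,a\big),\tag{2}$$
$$U_t(s,c)=\operatorname*{opt}_{\sum_a\pi_ac_a=c}\ \sum_a\pi_a\,U_t(s,a,c_a).\tag{3}$$
For $\beta>1$, opt is a minimum over real splits. For $\beta<1$, it is a maximum over nonnegative splits. The **optimal rule** uses an optimizer of (3) at the current state and cushion, and plays
$$\mu_a\propto\pi_a\,U_t(s,a,c_a).\tag{4}$$
If $U_t(s,c)=0$, it plays $\pi$.

**Lemma 2 (Regularity).** *The optimum in (3) is attained. Let $U$ be $U_t(s,\cdot)$ or $U_t(s,a,\cdot)$, and let $v$ be the corresponding state or action value. For $\beta>1$, $U$ is 1-Lipschitz and $U(c)\ge|c+v|$. For $\beta<1$, $U$ is continuous and concave, and $U(c)-c$ is nondecreasing with values in $[0,v]$.*

**Theorem 1.** *For every $\beta\ne1$ and every $t,s,c$, the optimal value of $M_\beta(G+c)$ is $U_t(s,c)$. The optimal rule is feasible and attains it.*

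The proofs are in Appendices A.2 and A.3.

To see that DOpt is a special case, take $\beta=2$. Backward induction gives
$$U_t(s,a,c)=\sqrt{(c+q_t(s,a))^2+u_t(s,a)},\qquad U_t(s,c)=\sqrt{(c+v_t(s))^2+\sigma_t(s)^2},$$
because (3) is then the triangle inequality for the planar vectors $\pi_a(c_a+q_t,\sqrt{u_t})$. If $\sigma_t(s)>0$, the optimal split is $c_a=-q_t+(c+v_t)\sqrt{u_t}/\sigma_t$. Then (4) is $\mu^*$, and Lemma 1 with $\kappa=c+v_t$ gives the baseline $q$. So at order two the cushion cancels out of both the policy and the baseline.

We next show that order zero is the right objective for confidence bounds. A **procedure** runs $n$ episodes one after another. It may choose each action using all earlier observations and its own randomness, and it outputs any statistic $L$. It is **valid** if $\mathbb P_e(L>J(e))\le\delta$ in every environment $e$. We measure it by its expected shortfall $\mathbb E(J-L)_+$.

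From now on $U$ refers to order zero, $\delta\le1/e$, and $k=\log(1/\delta)/n$.

**Lemma 3 (Validity).** *Run a conservative pair with shift $c$ for $n$ independent episodes, and output*
$$L=\delta^{1/n}\prod_{i=1}^n(G_i+c)^{1/n}-c.\tag{5}$$
*This procedure is valid. Define its width as $w=J+c-e^{-k}M_0(G+c)$. Then $\mathbb EL\ge J-w$ and $\mathbb E(J-L)_+\le(1+2\delta)w$.*

Appendix A.4 gives the proof. By Theorem 1, the smallest width is
$$\omega(k)=\min_{c\ge0}\ \big\{J+c-e^{-k}U_{-1}(c)\big\}.\tag{6}$$
A minimizer $c_k$ exists by Lemma 2. Let $L^*$ be (5) for the optimal rule started at $c_k$. To compare $L^*$ with arbitrary procedures, we construct one alternative that is hard for all behavior policies at once.

**Lemma 4 (Least favorable environment).** *For every $k>0$ there is an environment $e_k$ such that $J(e_k)=J-\omega(k)$ and*
$$\mathrm{KL}(P_p^\mu\,\|\,P_{e_k}^\mu)\le k\quad\text{for every behavior policy }\mu.$$

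The construction is in Appendix A.5. It also explains the optimal rule: its baseline can be taken to be the action value in the process that defines $e_k$, in place of the true action value.

**Theorem 2.** *For every MDP, every $n\ge1$ and every $\delta\le1/e$:*

*(a) $L^*$ is valid, and $\mathbb E(J-L^*)_+\le(1+2\delta)\,\omega(k)$.*

*(b) Every valid procedure satisfies, for all $\eta\in(0,1)$,*
$$\mathbb P\big(J-L<(1-\eta)\,\omega(k)\big)\le\delta^{\,\eta^2/(8\log(e/\eta))}.$$

*Hence the smallest expected shortfall of a valid procedure is $(1+o(1))\,\omega(k)$ as $\delta\to0$, uniformly over all MDPs, target policies, horizons and $n$.*

Appendix A.6 gives the proof. Part (b) assumes neither unbiasedness nor a fixed behavior policy. The alternatives in its proof use only outcomes of $p$ and zero rewards, so a known upper bound on the return does not help a competitor.

## 5 Comparison with the Variance-Optimal Design

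We first show that the DOpt variance gives the leading term of $\omega$.

**Theorem 3.** *For every MDP and every $k>0$,*
$$\omega(k)\le\sigma\sqrt{2k}+2Jk.$$
*Moreover, $\omega(k)/\sqrt{2k}\to\sigma$ as $k\to0$.*

The proof is in Appendix A.7. Together with Lemma 3, it gives
$$\mathbb EL^*\ \ge\ J-\sqrt{\frac{2\sigma^2\log(1/\delta)}n}-\frac{2J\log(1/\delta)}n .$$
Bernstein's inequality applied to DOpt would put the range of $G^{b^*}$ in the last term. Our bound does not involve the range of the weights, the range of the rewards or the horizon. By Theorem 2, no valid procedure improves the constant $\sigma$ when $\delta\to0$ and $k\to0$.

For other orders, and for $k$ bounded away from zero, DOpt can be far from optimal.

**Theorem 4.** *The following hold for MDPs with returns in $[0,1]$.*

*(a) For each $\beta\in(1,\infty)\setminus\{2\}$, the ratio of the $L^\beta$ error of DOpt to the optimum in Theorem 1 is unbounded.*

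*(b) For every $T$ there is an MDP with two states and two actions in which $\mathbb EL^*\ge J/2$ whenever $n\ge4\log(1/\delta)$. In the same MDP, every valid procedure that collects its data with $\mu^*$ has*
$$\mathbb P(L>J/3)\le\delta+n2^{-T}.$$
*For the variance-optimal policy with zero baseline (Liu and Zhang, 2024), this probability is at most $\delta+n2^{(3-T)/2}$.*

Appendix A.8 gives both examples. Part (b) allows any statistic, so the loss cannot be repaired after the data are collected.

## 6 Learning the Optimal Rule

The optimal rule depends on $p$, as DOpt does. Algorithm 1 replaces $p$ by a model and slightly enlarges the shift.

> **Algorithm 1: High-confidence evaluation with a learned design**
>
> **Input:** $\pi$, $n$, $\delta$, a parameter $\eta\in(0,1/4]$, and an MDP $\hat p$ fitted on separate data.
>
> 1. Solve (2), (3) and (6) for $\hat p$. Let $c$ be the minimizer and $\alpha=e^{-k}\hat U_{-1}(c)$.
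> 2. Run $n$ episodes of the optimal rule for $\hat p$ from cushion $c$, obtaining $G_1,\dots,G_n$. After an outcome that is impossible under $\hat p$, finish that episode with $\mu=\pi$ and the constant split $c_a=C_j$.
> 3. **Return** (5) with the shift $c'=c+\eta\alpha/(1-\eta)$.

We measure the model error by the Hellinger distance between on-policy trajectory laws,
$$h^2=\sum_\tau\Big(\sqrt{P_p^\pi(\tau)}-\sqrt{P_{\hat p}^\pi(\tau)}\Big)^2.$$

**Theorem 5.** *Algorithm 1 is valid for every $\hat p$. If the return of $\pi$ is at most one almost surely in both $p$ and $\hat p$, then*
$$\mathbb E(J-L)_+\le(1+2\delta)\Big[(1+4\eta)\,\omega(k)+5(T+1)\Big(h\sqrt{k/\eta}+h^2/\eta\Big)\Big].$$

Appendix A.9 gives the proof. The learned behavior policy may concentrate on trajectories that $\pi$ rarely produces, yet no coverage coefficient appears.

Offline data are not required. Suppose a learner achieves $\mathbb Eh^2\le d/m$ from $m$ on-policy episodes. For example, maximum likelihood over a finite class $\mathcal M\ni p$ has $d=2\log(e|\mathcal M|)$, by the standard bound $\mathbb P(h^2>x)\le|\mathcal M|e^{-mx/2}$. Spend $m=\eta n$ episodes on the model, with $\eta n$ an integer, and the rest on Algorithm 1. By (6), $\omega$ is concave and nonnegative, so $\omega(k/(1-\eta))\le\omega(k)/(1-\eta)$. Theorem 5 then gives
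$$\mathbb E(J-L)_+\le(1+2\delta)\Big[(1+7\eta)\,\omega(k)+\frac{6(T+1)}{n}\Big(\frac{\sqrt{d\log(1/\delta)}}{\eta}+\frac d{\eta^2}\Big)\Big].$$

For a fixed MDP with $\sigma>0$, Theorem 3 and monotonicity show that $\omega(k)/\sqrt k$ is bounded away from zero on $(0,1]$. With $\eta$ of order $n^{-1/5}$, the right side is therefore $(1+o(1))\,\omega(k)$ whenever $n\to\infty$ and $\delta\to0$ with $k\le1$. The optimum of Theorem 2 is thus attained with the cost of learning included.

Finally, the recursion can be solved approximately without enumerating histories.

**Proposition 1.** *Suppose returns are at most one and $k,\epsilon\in(0,1]$. Given $p$, a conservative pair of width at most $\omega(k)+\epsilon$ can be computed with polynomially many arithmetic operations, logarithms and exponentials. The polynomial is in $T$, the size of the transition table, $1/k$, $1/\epsilon$ and $\log(1/\pi_{\min})$, where $\pi_{\min}$ is the smallest positive action probability.*

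The discretization is in Appendix A.10.

## 7 Conclusion

The doubly optimal pair of Liu et al. (2025) is the order-two case of a recursion that jointly optimizes the behavior policy and the estimator at every order. Order zero determines the best lower confidence bound among all adaptive procedures, and this bound can be attained with a learned model.

The results have limits. They concern procedures that are correct in history-dependent environments, and a method that relies on the Markov property may do better when that property holds. Theorem 1 concerns the estimate from one episode. Theorem 2 is one-sided and becomes sharp only as $\delta\to0$. Theorem 5 assumes that the recursion is solved exactly for the model. We report no experiments. Finding one design that is exactly optimal for two-sided intervals remains open.

## A Proofs

Throughout, $\psi(z)=z-1-\log z\ge0$.

### A.1 Proof of Lemma 1

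The stated baseline has $\sum_a\pi_ab(a)=\kappa-C_j$. Substituting in (1) gives $G^b_j+C_j=\rho_j(G^b_{j+1}+C_{j+1})$. Iterating proves the first claim.

For the second, draw the actions from $\pi$, and use constant splits after the first skipped action. The cushion minus the accumulated reward is then a martingale, so $\mathbb E_e^\pi C_T=c+v^e$. On trajectories with a skipped action, $C_T=B$. The other trajectories contribute $\mathbb E_e^\mu[\rho_{t:T-1}C_T]=\mathbb E_e^\mu G+c$. With nonnegative splits, $C_T\ge0$ and $B\ge0$. ∎

### A.2 Proof of Lemma 2

The claims hold at time $T$. We use backward induction.

Let $\beta>1$. Step (2) preserves the Lipschitz bound by Minkowski's inequality and the lower bound by $M_\beta\ge M_1$. The objective in (3) is thus continuous and coercive, so it has a minimizer. The minimum is at least $\sum_a\pi_a|c_a+q_t(s,a)|\ge|c+v_t(s)|$. Adding the same number to every $c_a$ shows that it is 1-Lipschitz.

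Let $\beta<1$. Step (2) preserves all the claims, because $M_\beta$ is continuous, monotone, concave, superadditive and at most $M_1$. In (3), write $c_a=cw_a/\pi_a$ with $w$ in the probability simplex. Compactness gives attainment and continuity. Averaging two splits gives concavity. Adding $d\ge0$ to every $c_a$ gives $U_t(s,c+d)\ge U_t(s,c)+d$. Averaging the bounds $c_a\le U_t(s,a,c_a)\le c_a+q_t(s,a)$ gives the stated range. ∎

### A.3 Proof of Theorem 1

**Attainment.** We show by backward induction that the conditional power mean of $\rho_{j:T-1}C_T$ at time $j$ is $U_j(S_j,C_j)$. Given also $A_j=a$, the tower rule and (2) show that it is $(\pi_a/\mu_a)U_j(S_j,a,c_a)$. By (4), this equals $U_j(S_j,C_j)$ for every action that is played.

**Feasibility.** For $\beta<1$, apply Lemma 1. For $\beta>1$, a skipped action has $U_j(s,a,c_a)=0$. By (2) and (3), continuing with optimal splits keeps $U$ at zero along every trajectory possible under $\pi$ and $p$, and so ends with $C_T=0$. By the martingale in A.1, $c_a$ plus the value of this action is zero in every $e\ll p$. Hence $\mathbb E_e^\pi B=0$.

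**Optimality.** The claim is immediate at time $T$. Assume it at time $t+1$, and let $(\mu,G)$ be feasible from $(t,s)$. For a first action $a$, an outcome $o$ and a continuation environment $e'$, put
$$f_a(o,e')=\mu_a\,\mathbb E_{e'}^\mu[G+c\mid a,o]-\pi_a\big(r_o+v^{e'}\big).$$
The first term is zero if $\mu_a=0$. An environment can assign a separate pair $(o,e')$ to each first action. For such an environment $e$,
$$\sum_af_a=c+\mathbb E_e^\mu G-v^e.$$

- If $\beta>1$, restrict to $o$ and $e'$ that are possible under $p$. The sum always equals $c$. So each $f_a$ is a constant $d_a$, and $\sum_ad_a=c$.
- If $\beta<1$, let $d_a=\sup f_a$. Choosing zero rewards shows $d_a\ge0$. Since the pair is conservative, $\sum_ad_a\le c$.

For $\pi_a>0$, set $c_a=d_a/\pi_a$. Given $(a,o)$, consider
$$G'=\frac{\mu_a}{\pi_a}(G+c)-(c_a+r_o).$$
By the definition of $d_a$, this estimator is feasible from $(t+1,s_o)$ with shift $c_a+r_o$. The induction hypothesis and (2) give
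$$\mu_aM_\beta(G+c\mid a)\ge\pi_aU_t(s,a,c_a)\quad\text{if }\beta>1,$$
and the reverse inequality if $\beta<1$. For $\pi_a=0$, comparison with $M_1$ shows that $\mu_aM_\beta(G+c\mid a)$ is at least $|d_a|$ if $\beta>1$, and at most $d_a$ if $\beta<1$.

Let $\bar c=\sum_{a:\pi_a>0}d_a$. For $\beta>1$, the tower rule, (3) and Lemma 2 give
$$M_\beta(G+c)\ge\sum_a\mu_aM_\beta(G+c\mid a)\ge U_t(s,\bar c)+|c-\bar c|\ge U_t(s,c).$$
For $\beta<1$, they give
$$M_\beta(G+c)\le\sum_a\mu_aM_\beta(G+c\mid a)\le U_t(s,\bar c)+(c-\bar c)\le U_t(s,c).\qquad∎$$

### A.4 Proof of Lemma 3

Let $\Pi=\prod_i(G_i+c)\ge0$. In any environment, $\mathbb E_e\Pi\le(J(e)+c)^n$. The event $L>J(e)$ is the event $\delta\Pi>(J(e)+c)^n$, so Markov's inequality gives validity. By independence,
$$\mathbb EL+c=e^{-k}M_{1/n}(G+c)\ge e^{-k}M_0(G+c).$$
This is the bound $\mathbb EL\ge J-w$.

The last claim is trivial if $J+c=0$. Otherwise, apply $(y^{1/n}-1)_+\le y/n$ to $y=\delta\Pi/(J+c)^n$. This gives $\mathbb E(L-J)_+\le(J+c)\delta/n$. Since $M_0(G+c)\le J+c$,
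$$J+c\le\frac{w}{1-e^{-k}}\le w\Big(1+\frac1k\Big).\tag{7}$$
As $nk\ge1$, we get $\mathbb E(L-J)_+\le2\delta w$. Finally, $\mathbb E(J-L)_+=J-\mathbb EL+\mathbb E(L-J)_+$. ∎

### A.5 Proof of Lemma 4

Say that $(c,\ell)$ *supports* one of the functions $U$ if $c$ maximizes $y\mapsto e^{-\ell}U(y)-y$ on $[0,\infty)$. Equivalently, $e^\ell$ is a supergradient of $U$ at $c$. By Lemma 2, this forces $\ell\ge0$. To a supporting pair attach
$$\alpha=e^{-\ell}U(c),\qquad x=\alpha-c.$$
Comparison with $y=0$ and Lemma 2 show that $0\le x\le v$, where $v$ is the corresponding value.

At the root, $(c_k,k)$ supports $U_{-1}$, and $x=J-\omega(k)$. We propagate supporting pairs along the splits of the optimal rule.

**Actions.** Suppose $(c,\ell)$ supports $U_t(s,\cdot)$ and $(c_a)$ is the optimal split. Then $(c_a,\ell)$ supports $U_a:=U_t(s,a,\cdot)$ whenever $\pi_a>0$. Otherwise, changing $c_a$ alone would give a larger value of $e^{-\ell}U_t(s,y)-y$. The attached quantities satisfy
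$$\alpha=\sum_a\pi_a\alpha_a,\qquad x=\sum_a\pi_ax_a.\tag{8}$$

**Outcomes when $U_a(c_a)>0$.** Write $p_o=p_t(o\mid s,a)$ and $U_o=U_{t+1}(s_o,c_a+r_o)>0$. By (2), the one-sided derivatives satisfy
$$\partial^\pm U_a(c_a)=U_a(c_a)\sum_op_o\,\frac{\partial^\pm U_{t+1}(s_o,c_a+r_o)}{U_o}.$$
The right derivative is at most $e^\ell$. If $c_a>0$, the left derivative is at least $e^\ell$. So we can choose finite supergradients $e^{\ell_o}$ of $U_{t+1}(s_o,\cdot)$ at $c_a+r_o$ such that the numbers
$$\tilde p_o=p_o\,e^{\ell_o-\ell}\,\frac{U_a(c_a)}{U_o}=p_o\,\frac{\alpha_a}{\alpha_o}\tag{9}$$
have sum at most one, with equality if $c_a>0$. The pair $(c_a+r_o,\ell_o)$ is supporting at the next state. Using (2) and $r_o+x_o=\alpha_o-c_a$, we obtain
$$\sum_op_o\Big(\log\frac{p_o}{\tilde p_o}+\ell_o\Big)=\ell,\qquad\sum_o\tilde p_o(r_o+x_o)=\alpha_a-c_a\sum_o\tilde p_o=x_a.\tag{10}$$

**Outcomes when $U_a(c_a)=0$.** Here $c_a=x_a=0$ and $U_a(y)\le e^\ell y$ for all $y$. We claim that $U_a(y)=O(y)$ as $y\downarrow0$ forces $q_t(s,a)=0$. Each ratio $U_{t+1}(s_o,y+r_o)/y$ is at least one, and their geometric mean is bounded, so each is bounded. Hence $r_o=0$. By the constant split, $U_{t+1}(s_o,a',y)=O(y)$ for every action $a'$ that $\pi$ can take. Backward induction proves the claim.

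After such an action, and after any action with $\pi_a=0$, set $\tilde p=p$ and keep $\ell$ fixed for the rest of the episode.

**The environment.** At each step, $e_k$ produces outcome $o$ with probability $\tilde p_o$. With the remaining probability it enters a hidden mode, in which it emits zero rewards and a fixed state until the episode ends. At time $T$ we have $x=0$. By (8), (10) and backward induction, the value of $\pi$ outside the hidden mode is $x$. Thus $J(e_k)=J-\omega(k)$.

Let $Z_t$ be the product of $\tilde p_o/p_o$ over the steps before time $t$, and let $\ell_t\ge0$ be the current value of $\ell$. Under $p$ and any behavior policy, $Z_t$ is a supermartingale. By (10), $\ell_t-\log Z_t$ is a martingale. Therefore
$$\mathbb E^\mu Z_t\le1,\qquad\mathbb E^\mu[-\log Z_t]\le k\qquad\text{for all }\mu,t.\tag{11}$$
On the support of $P_p^\mu$ we have $P_{e_k}^\mu\ge Z_TP_p^\mu$, which proves the KL bound. ∎

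Taking $\kappa=\alpha$ in Lemma 1 gives the baseline $b(a)=x_a$ mentioned after Lemma 4.

### A.6 Proof of Theorem 2

Part (a) follows from Theorem 1 and Lemma 3.

For (b), let $e'$ secretly choose, at the start of each episode, $p$ with probability $\eta$ and $e_k$ otherwise. Then $J(e')=J-(1-\eta)\omega(k)$. The likelihood ratio of one episode under $e'$ against $p$ is at least
$$z=\eta+(1-\eta)Z_T\ge\eta.$$
By (11) and convexity, every behavior policy has $\mathbb Ez\le1$ and $\mathbb E[-\log z]\le(1-\eta)k$.

Set $\lambda=\eta/(2\log(e/\eta))\le1/2$ and $K=(e/\eta)^\lambda=e^{\eta/2}$. For $z\ge\eta$,
$$z^{-\lambda}-1+\lambda(z-1)\le K\lambda\,\psi(z).$$
Indeed, both sides and their first derivatives vanish at $1$, and the second derivatives are ordered because $(1+\lambda)z^{-\lambda}\le K$. Taking expectations,
$$\mathbb Ez^{-\lambda}\le1+(K-1)\lambda\,\mathbb E[z-1]+K\lambda(1-\eta)k\le\exp(\lambda e^{-\eta/2}k).$$

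This holds for each episode given the earlier episodes and the procedure's randomness. So $Z=\prod_{i\le n}z_i$ satisfies $\mathbb EZ^{-\lambda}\le\delta^{-\lambda e^{-\eta/2}}$.

Let $A=\{L>J(e')\}$. Validity gives $\mathbb E[1_AZ]\le\mathbb P_{e'}(A)\le\delta$. By Hölder's inequality,
$$\mathbb P(A)\le\big(\mathbb E[1_AZ]\big)^{\frac\lambda{1+\lambda}}\big(\mathbb EZ^{-\lambda}\big)^{\frac1{1+\lambda}}\le\delta^{\frac\lambda{1+\lambda}(1-e^{-\eta/2})}.$$
Since $\lambda/(1+\lambda)\ge2\lambda/3$ and $1-e^{-\eta/2}\ge3\eta/8$, part (b) follows.

For the last statement, use $\mathbb E(J-L)_+\ge(1-\eta)(1-\mathbb P(A))\,\omega(k)$ with $\eta=(\log(1/\delta))^{-1/3}$. ∎

### A.7 Proof of Theorem 3

**Upper bound.** We show by backward induction that, for $c>0$,
$$U_t(s,c)\ge(c+v_t(s))\exp\Big(-\frac{\sigma_t(s)^2}{2c^2}\Big).\tag{12}$$
This holds at time $T$. The second derivative of the logarithm is at least $-1/c^2$ on $[c,\infty)$. Hence
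$$\log U_t(s,a,c)\ge\mathbb E\log(c+R_{t+1}+v_{t+1})-\frac{\mathbb E\sigma_{t+1}^2}{2c^2}\ge\log(c+q_t(s,a))-\frac{u_t(s,a)}{2c^2}.$$
If $u_t(s,a)=0$, continuity also gives $U_t(s,a,0)\ge q_t(s,a)$. Use the split $c_a=c\sqrt{u_t(s,a)}/\sigma_t(s)$, or the constant split if $\sigma_t(s)=0$. Every action then has $U_t(s,a,c_a)\ge(c_a+q_t(s,a))e^{-\sigma_t(s)^2/(2c^2)}$. Averaging proves (12).

By (6) and (12), $\omega(k)\le(c+J)(k+\sigma^2/(2c^2))$. Take $c=\sigma/\sqrt{2k}$, or let $c\downarrow0$ if $\sigma=0$.

**The limit.** Let $D_t(s,c)=c+v_t(s)-U_t(s,c)$, and define $D_t(s,a,c)$ in the same way. These functions are nonnegative and nonincreasing. We claim that, as $c\to\infty$,
$$cD_t(s,c)\to\tfrac12\sigma_t(s)^2,\qquad cD_t(s,a,c)\to\tfrac12u_t(s,a).$$
Assume the first limit at time $t+1$, and write $\Delta=R_{t+1}+v_{t+1}-q_t$. Taylor expansion gives
$$\log U_{t+1}(S_{t+1},c+R_{t+1})=\log(c+q_t)+\frac{\Delta}{c+q_t}-\frac{\Delta^2+\sigma_{t+1}^2}{2c^2}+o(c^{-2}).$$
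Averaging over the finitely many outcomes and exponentiating gives the second limit at time $t$.

For the first limit, (12) bounds the limit superior. An optimal split has $D_t(s,c)=\sum_a\pi_aD_t(s,a,c_a)\to0$. If $u_t(s,a)>0$, then $D_t(s,a,\cdot)$ is positive and nonincreasing, so $c_a\to\infty$. By the Cauchy–Schwarz inequality,
$$cD_t(s,c)\ge\frac{1-o(1)}2\Big(\sum_a\pi_ac_a\Big)\sum_{a:u_t(s,a)>0}\frac{\pi_au_t(s,a)}{c_a}\ge\frac{1-o(1)}2\,\sigma_t(s)^2.$$
This proves the claim.

Finally, $\omega(k)=(1-e^{-k})(c_k+J)+e^{-k}D_{-1}(c_k)$. If $\sigma>0$, then $\omega(k)\to0$ forces $c_k\to\infty$. The arithmetic–geometric mean inequality then gives $\omega(k)\ge(1-o(1))\sigma\sqrt{2k}$. If $\sigma=0$, the upper bound suffices. ∎

### A.8 Proof of Theorem 4

**(a)** Take $T=1$, one state, and two actions that are equally likely under $\pi$. Their rewards are $\epsilon^{1/\beta}\,\mathrm{Bernoulli}(1/2)$ and $\mathrm{Bernoulli}(\epsilon)$.

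Both rewards have centered $\beta$-th absolute moment of order $\epsilon$. On-policy Monte Carlo has $\mathbb E|G-J|^\beta=O(\epsilon)$, and so does the optimum. The two standard deviations are of orders $\epsilon^{1/\beta}$ and $\epsilon^{1/2}$. As $\beta\ne2$, we get $\min_a\mu_a^*\to0$ when $\epsilon\to0$. For DOpt,
$$\frac{\mathbb E|G-J|^\beta}\epsilon=2^{-\beta}\sum_a(\mu_a^*)^{1-\beta}\,\frac{\mathbb E[|R-q(a)|^\beta\mid a]}\epsilon\longrightarrow\infty.$$

**(b)** The actions are $0$ and $1$, and $\pi$ is uniform. The state records whether all actions so far were $1$. The only reward is $R_T=(I+\xi)/2$. Here $I$ indicates that all $T$ actions were $1$, and $\xi$ is an independent $\mathrm{Bernoulli}(2^{-T-1})$ variable. Thus $J=\frac34\,2^{-T}$.

The rule with $c=0$ and zero splits that always plays action $1$ has $G\ge2^{-T-1}=2J/3$. For $k\le1/4$, Theorem 1 and Lemma 3 therefore give $\mathbb EL^*\ge e^{-1/4}\cdot2J/3>J/2$.

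Deleting $I$ from the reward gives an MDP of value $J/3$. The two MDPs can be coupled to give the same data unless some episode has $I=1$. So a valid procedure that collects data with $\mu$ satisfies
$$\mathbb P(L>J/3)\le\delta+nP_p^\mu(I=1).$$

For $t\ge0$, all $u_t(s,a)$ equal $\mathbb V(\xi)/4$. Hence $\mu^*=\pi$ and $P_p^{\mu^*}(I=1)=2^{-T}$.

With zero baseline, the Cauchy–Schwarz inequality shows that the variance-optimal probability of an action sequence is proportional to $\mathbb E[R_T^2\mid\text{sequence}]^{1/2}$. This quantity lies in $[2^{-(T+3)/2},1]$ for each of the $2^T$ sequences. So $I=1$ has probability at most $2^{(3-T)/2}$. ∎

### A.9 Proof of Theorem 5

Algorithm 1 uses nonnegative splits and $c'\ge c$, so Lemmas 1 and 3 give validity.

For the shortfall, suppose the algorithm is planned for an MDP $p_1$ and run in an MDP $p_2$, where $\{p_1,p_2\}=\{p,\hat p\}$. Subscripts $1$ and $2$ refer to these MDPs. We will prove that the width $w_{12}$ of the resulting procedure satisfies
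$$w_{12}\le\frac{\omega_1(k)}{1-\eta}+\Xi,\qquad\Xi=2(T+1)\Big(h\sqrt{k/\eta}+h^2/\eta\Big).\tag{13}$$

This suffices. Theorem 1 gives $\omega_2(k)\le w_{12}$, so (13) with $p_1=p$ yields $\hat\omega(k)\le\omega(k)/(1-\eta)+\Xi$. Then (13) with $p_1=\hat p$ bounds the width of Algorithm 1 by
$$\frac{\omega(k)}{(1-\eta)^2}+\Big(1+\frac1{1-\eta}\Big)\Xi\le(1+4\eta)\,\omega(k)+\tfrac73\,\Xi,$$
and Lemma 3 finishes the proof.

To prove (13), apply the construction of A.5 to $p_1$. Below, $\alpha$ and $c$ are the quantities at the root. The quantities at time $t$ before the action are $\alpha_t,x_t$, and those after it are $\alpha_{t,A_t},x_{t,A_t}$.

**Step 1: bias.** Under $P_2^\pi$, the trajectories outside the support of $P_1^\pi$ have probability at most $h^2$. By A.5, a skipped action has $c_a=0$ and has value zero in $p_1$. So $B$ in Lemma 1 vanishes on the support of $P_1^\pi$ and is at most one elsewhere. Thus
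$$J_2-\mathbb E_2^\mu G\le h^2.$$
If $\alpha=0$, then $c'=0$ and $J_1=0$, so $w_{12}\le J_2\le h^2$ and (13) holds. Assume $\alpha>0$ from now on.

**Step 2: the width as a smooth loss.** Put
$$E=\frac{G+c}\alpha,\qquad\alpha'=\frac\alpha{1-\eta},\qquad\phi(y)=\frac{\psi(\eta+(1-\eta)y)}{1-\eta}.$$
Then $(G+c')/\alpha'=\eta+(1-\eta)E$, and $\phi\le\psi$ by convexity. Apply $y\ge\alpha'(1+\log(y/\alpha'))$ to $y=e^{-k}M_0(G+c')$, computed in $p_2$. This gives
$$w_{12}\le J_2-\mathbb E_2^\mu G+\alpha'k+\alpha\,\mathbb E_2^\mu\phi(E).$$
In $p_1$ we have $\mathbb E_1^\mu\log E=k$ and $\alpha\mathbb E_1^\mu E\le J_1+c$. Hence $\alpha k+\alpha\mathbb E_1^\mu\psi(E)\le J_1+c-\alpha=\omega_1(k)$. Combining these facts with Step 1,
$$w_{12}\le h^2+\frac{\omega_1(k)}{1-\eta}+\alpha\big(\mathbb E_2^\mu\phi(E)-\mathbb E_1^\mu\phi(E)\big).\tag{14}$$

**Step 3: changing to the target policy.** As long as the actions are not skipped and the outcomes are possible in $p_1$, set $E_t=\rho_{0:t-1}\alpha_t/\alpha$. By (4), $\rho_t=\alpha_t/\alpha_{t,A_t}$. So (9) gives $E_t=1/Z_t$, and
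$$E_{t+1}-E_t=\frac{\rho_{0:t}\,\Delta_t}\alpha,\qquad\Delta_t=R_{t+1}+x_{t+1}-x_{t,A_t}.$$
If step $t$ is the first with an impossible outcome, define $E_{t+1}$ by the same formula with $\Delta_t=R_{t+1}+\dots+R_T-x_{t,A_t}$, and end the sequence there. In both cases the sequence runs from $E_{-1}=1$ to $E$. Also $|\Delta_t|\le1$, since $\Delta_t$ is a difference of two numbers in $[0,1]$.

On a trajectory of $\pi$, define
$$F=\sum_t\frac\alpha{\rho_{0:t}}\big(\phi(E_{t+1})-\phi(E_t)\big),$$
omitting all terms from the first skipped action onwards. There are at most $T+1$ terms. The algorithm follows $\pi$ after an impossible outcome, so a change of measure in each term gives
$$\alpha\,\mathbb E_j^\mu\phi(E)=\mathbb E_j^\pi F,\qquad j=1,2.$$
Since $\phi$ is convex and $|\Delta_t|\le1$, the $t$-th term of $F$ has absolute value at most $\max\{|\phi'(E_t)|,|\phi'(E_{t+1})|\}$. The importance weights have cancelled.

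**Step 4: bounding $F$.** We have $|\phi'|\le1/\eta$ on $[0,\infty)$, so $|F|\le(T+1)/\eta$. For $z>0$,
$$\phi'(1/z)=\frac{(1-\eta)(1-z)}{\eta z+1-\eta},\qquad\psi(z)\ge\frac{(z-1)^2}{2\max\{1,z\}}.$$
These imply $\phi'(1/z)^2\le\psi(z)/(2\eta)$. For $z\le1$, use $|\phi'(1/z)|\le1-z$ and $\eta\le1/4$. For $z\ge1$, use $(\eta z+1-\eta)^2\ge4\eta(1-\eta)z$.

By (11) applied to the policy $\pi$, $\mathbb E_1^\pi\psi(Z_t)\le k$. So each term of $F$ has second moment at most $k/\eta$ under $P_1^\pi$, and
$$\|F\|_{L^2(P_1^\pi)}\le(T+1)\sqrt{k/\eta}.$$

Finally, write $g=\sqrt{P_2^\pi}-\sqrt{P_1^\pi}$, so that $P_2^\pi-P_1^\pi=2g\sqrt{P_1^\pi}+g^2$. By the Cauchy–Schwarz inequality,
$$|\mathbb E_2^\pi F-\mathbb E_1^\pi F|\le(T+1)\Big(2h\sqrt{k/\eta}+h^2/\eta\Big).$$
Substituting in (14) proves (13). ∎

### A.10 Proof of Proposition 1

Let $N=\lceil4(T+1)(|\mathcal A|+1)/(k\epsilon)\rceil$ and $\theta=1-(|\mathcal A|+1)/N$. Restrict the rules in three ways:

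- The initial cushion is a multiple of $\epsilon/2$ in $(0,3/k]$.
- Splits have the form $c_a=Cw_a/\pi_a$, where the $w_a$ are positive multiples of $1/N$ with sum at most one.
- Each new cushion is rounded down to a power of $1+1/N$.

Discarding part of the cushion turns the martingale in A.1 into a supermartingale, so these rules are conservative.

One step takes a cushion $C$ into $[C/(2N),\,C/\pi_{\min}+1]$. Hence only $O(NT\log(N/\pi_{\min}))$ cushion values can occur. At each time, state and cushion, the best restricted split is found by a knapsack recursion over the actions in $O(|\mathcal A|N^2)$ steps. This computes the restricted version $\tilde U$ of (2)–(3) in polynomially many operations. The policy (4) for $\tilde U$ attains it, as in A.3.

Given an optimal split with fractions $w_a$, use the fractions $(\lfloor(N-|\mathcal A|)w_a\rfloor+1)/N$. After rounding, every next cushion is at least $\theta$ times the exact one. Concavity gives $U(\theta c)\ge\theta U(c)$, so $\tilde U_t\ge\theta^{T-t}U_t$ by induction.

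Since $\omega(k)\le J\le1$, (7) gives $U_{-1}(c_k)\le J+c_k\le2/k$. Start from the allowed cushion in $(c_k,c_k+\epsilon/2]$. The resulting width is at most
$$\omega(k)+\frac\epsilon2+\frac2k\big(1-\theta^{T+1}\big)\le\omega(k)+\epsilon.\qquad∎$$
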